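# Active Anomaly Detection in Many Heterogeneous Processes: The Delay Region under Proportional Probing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The problem of locating $L$ anomalous processes among $M$ heterogeneous ones is studied as $M$ grows. At most $K$ processes are probed at a time, and the log-likelihood ratios have finite second moments. Suppose that $L$ is fixed, the processes fall into finitely many types of positive proportion, $K$ is proportional to $M$, and the error probability vanishes at most polynomially in $M$. The region of expected delays achievable under the different hypotheses is then determined to first order, and a deterministic policy attains the Bayes optimum. Two conclusions of the theory for fixed $M$ fail in this regime, already for one anomaly. First, there are instances in which no policy is asymptotically optimal under every hypothesis. Second, probing the processes with the largest likelihood ratios, as the DGFi policy does, can be slower than optimal by a factor arbitrarily close to two. When $L\to\infty$, the optimal delay is given to first order by an explicit formula for every $K$ and every vanishing error probability, and an index policy attains it. This last result assumes uniform bounds on the distributions and that no slow process is isolated.

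***Index Terms***—Active hypothesis testing, sequential design of experiments, anomaly detection, large systems, scheduling.

## I. Introduction

A set of $L$ targets is hidden among $M$ cells. A probe of cell $j$ returns a sample from $g_j$ if the cell holds a target and from $f_j$ otherwise. A decision maker probes up to $K$ cells per step. The goal is to name the targets as early as possible with error probability at most $\epsilon$.

Huang, Cohen, and Zhao [1] studied this problem for fixed $M$ and $\epsilon\to0$. They found the optimal rate for one target and proposed a deterministic policy, DGFi, that ranks cells by their log-likelihood ratios (LLRs). Their motivation, however, was large systems, such as spectrum bands and computer networks. There $\log M$ is comparable to $\log(1/\epsilon)$, and a limit with $M$ fixed says little. We ask what the best policy is in a large heterogeneous system, and whether the principles of the fixed-$M$ theory still apply.

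### A. Main Results

The first three results concern the following regime. The number $L$ is fixed. There are finitely many cell types, each with a positive share of the cells and finite LLR second moments. The ratio $K/M$ has a positive limit, and $\epsilon\to0$ with $\log(1/\epsilon)/\log M$ convergent.

1. **The delay region.** We determine, to first order, all achievable vectors of expected delays conditional on the types of the target cells (Theorems 1 and 2). The region is described by a deterministic control problem. It involves Hoeffding exponents as well as Kullback–Leibler (KL) divergences.

2. **Failure of optimality under every hypothesis.** In Chernoff's theory [2] and in [1], one test attains the best rate under all hypotheses at once, so the prior plays no role in its design. We give a Gaussian instance with one target in which no policy does so (Theorem 3). This happens even though a sweep of all cells takes only $O(1)$ steps.

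3. **The cost of ranking by likelihood.** For one target, the DGFi selection rule can lose a factor arbitrarily close to two, whatever stopping rule is used. With a posterior stopping rule, it loses at most a factor of two with high probability (Theorem 5).

We also treat $L\to\infty$, for every $K$ and every $\epsilon\to0$. The cells may now all be different, provided that they satisfy uniform bounds and no slow cell is isolated. We give a formula for the optimal delay to first order and an index policy that attains it (Theorem 4).

One mechanism underlies these results. Among many empty cells, a few produce long misleading runs. These cannot be identified in advance, and each can be probed only once per step. Every type must therefore be examined early enough to leave time for its worst members, and the time needed differs between types. With few targets, the best order of work depends on the type of the target, which cannot be learned until much of that work is done.

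### B. Related Work

Sequential design of experiments originates with Chernoff [2]. General extensions appear in [3], [4], and the latter includes bounds for a growing number of hypotheses. Cohen and Zhao [5] solved the anomaly problem to first order for a fixed number of identical cells. Tsopelakos and Fellouris [6] proved that slightly randomized ordering rules are first-order optimal under every hypothesis for heterogeneous cells and general $K$ and $L$. Composite hypotheses are treated in [7], and exact optimality for identical Gaussian channels in [8]. The asymptotic results in [1] and [5]–[7] keep $M$ fixed.

For growing $M$, Malloy and Nowak [9] and Castro [10] studied the total sampling effort needed for sparse recovery. Gu, Li, and Xu [11] found sharp query counts for noisy threshold and counting problems. These works concern identical cells and total effort, whereas our objective is delay under a limit on each step.

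We use several known ideas. The exponent trade-off is Hoeffding's [12], and the use of an undecided zone followed by repetition is as in Forney [13]. Lemma 3 is a version of the tilting argument of Shannon, Gallager, and Berlekamp [14]. Lemma 4 extends the change of measure in [2] by revealing extra observations. Lemma 5 uses the truncated second moment method of sparse detection [15]. Formula (6) and Lemma 7 adapt Hu's level algorithm for deterministic scheduling [16].

## II. Problem Formulation

The target set $\mathcal D$ is uniform over the subsets of size $L\le M/2$. Given $\mathcal D$, all observations are independent. A policy, possibly randomized, probes at most $K$ distinct cells per step, stops at time $\tau$, and declares a set $\hat{\mathcal D}$. Let $P_e=\mathbf P(\hat{\mathcal D}\ne\mathcal D)$ and
$$J^*=\inf\{\mathbf E\tau: P_e\le\epsilon\}.$$

The densities $f_j$ and $g_j$ are mutually absolutely continuous. Define
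$$\ell_j=\log\frac{g_j}{f_j},\quad F_j=D(f_j\|g_j),\quad G_j=D(g_j\|f_j),\quad \psi_j(\theta)=-\log\int f_j^{1-\theta}g_j^\theta .$$
For $0\le\theta\le1$, Jensen's inequality gives $0\le\psi_j(\theta)\le\min\{\theta F_j,(1-\theta)G_j\}$. We assume throughout:

**(A1)** There are constants $d,v>0$, independent of $M$, such that $\psi_j(1/2)\ge d$ and $\int\ell_j^2(f_j+g_j)\le v$ for all $j$.

Hence $2d\le F_j,G_j\le\sqrt v$.

We regard each cell as holding an infinite sequence of observations that are read in order. Let $X_j(n)$ be the sum of the LLRs of its first $n$ observations. Let $N_j(t)$ be the number read by time $t$, and let $S_j(t)=X_j(N_j(t))$. The abbreviation w.h.p. means with probability tending to one.

Sections III, IV, and VI concern the following regime.

**(R)** $M\to\infty$ with $L$ fixed. Each cell has one of finitely many fixed types $(f_a,g_a)$. Type $a$ has $M_a$ cells, with $M_a/M\to p_a>0$. Moreover, $K/M\to\kappa\in(0,1]$, $\epsilon\to0$, and $\log(1/\epsilon)/\log M\to\beta\in[0,\infty)$.

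In this regime we measure time in units of $h=\log M$.

## III. The Deterministic Schedule-and-Flag Policy

### A. Schedules and the Delay Region

The *composition* of $\mathcal D$ is the vector $\mathbf l=(l_a)$ that counts the targets of each type. Define
$$G(\mathbf l)=\min_{a:\,l_a>0}G_a,\qquad s_a=\frac1{G_a},\qquad s(\mathbf l,\mathbf l')=\min_{a:\,l_a\ne l'_a}s_a .$$
A target of type $a$ cannot stand out from the empty cells before time $s_a$. Two compositions therefore cannot be distinguished before time $s(\mathbf l,\mathbf l')$.

A *schedule* is a family $\nu=(\nu_a)$ of nondecreasing 1-Lipschitz functions on $[0,\infty)$ with $\nu_a(0)=0$ and $\sum_ap_a\dot\nu_a\le\kappa$ almost everywhere. It assigns $h\nu_a(s)$ probes to a typical cell of type $a$ by step $hs$.

Define the Hoeffding exponent
$$H_a(u)=\max_{0<\theta\le1}\frac{u\psi_a(\theta)-(1-\theta)}{\theta}.\tag{1}$$
It satisfies $0\le H_a(u)\le uF_a$ and vanishes for $u\le s_a$. Every maximizer satisfies $\theta\ge1/(1+uF_a)$. The function $H_a$ is continuous and nondecreasing.

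**Definition 1.** The set $\mathcal T$ consists of the nonnegative vectors $(T_{\mathbf l})$ for which there are schedules $\nu^{\mathbf l}$ with two properties. First, $\nu^{\mathbf l}=\nu^{\mathbf l'}$ on $[0,s(\mathbf l,\mathbf l')]$ whenever $\mathbf l\ne\mathbf l'$. Second,
$$F_a\nu_a^{\mathbf l}(T_{\mathbf l}-u)+H_a(u)+T_{\mathbf l}G(\mathbf l)\ \ge\ 1+\beta\tag{2}$$
for all $\mathbf l$, all $a$, and all $0\le u\le T_{\mathbf l}$.

The right side of (2) is the evidence required. The slowest target supplies $T_{\mathbf l}G(\mathbf l)$, and the remainder must come from the empty cells. In the analogy of [1], the empty cells are cars that share $K$ drivers. A large fleet always contains cars that begin to stall with time $u$ left. Such a car contributes only $H_a(u)$ from then on, even with its own driver.

If $H_a(u)$ is replaced by $uF_a$, only $u=0$ matters in (2). The condition then yields the rate
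$$G(\mathbf l)+\min\Big\{\frac{\kappa}{\sum_ap_a/F_a},\ \min_aF_a\Big\},$$
whose two branches are the balanced and unbalanced cases of [1].

We record three properties.

- Taking $u=T_{\mathbf l}$ and $G_a=G(\mathbf l)$ in (2) shows that $T_{\mathbf l}G(\mathbf l)\ge1$.
- If (2) holds for $T_{\mathbf l}$, it holds with strict inequality for every larger value.
- Condition (2) always holds at $\bar T=(1+\beta)/\min_aG_a$.

By the Arzelà–Ascoli theorem, $\mathcal T$ is thus the sum of a nonempty compact set and the nonnegative orthant.

### B. The Selection, Stopping, and Decision Rules

Fix $(T_{\mathbf l})\in\mathcal T$, its schedules, and $\eta\in(0,1)$. Put $\lambda=1+\eta$.

1. **Warm-up.** Probe each cell $\lceil h^{3/4}\rceil$ times. Keep these observations and reset the clock to zero.
2. **Flags.** A cell of type $a$ is flagged permanently once its observed LLR satisfies $X_j(n)>-nF_a+h^{2/3}$. This may happen during the warm-up.
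3. **Counts.** At time $\lfloor\lambda s_ah\rfloor$, estimate $l_a$ by the number of type-$a$ cells with $S_j>(1+\eta/2)h$.
4. **Selection.** At step $t+1$, take any $\mathbf l$ consistent with the counts so far. Probe all flagged cells. Also continue a cyclic scan of each type $a$ until that scan has made $\lfloor M_ah\,\nu_a^{\mathbf l}(t/(\lambda h))\rfloor$ probes in total.
5. **Stopping and decision.** Let $\hat{\mathcal D}$ consist of the $L$ cells with the largest LLRs. Stop and declare it when
$$\Big(\sum_{j\notin\hat{\mathcal D}}e^{S_j(t)}\Big)\Big(\sum_{i\in\hat{\mathcal D}}e^{-S_i(t)}\Big)\le\frac\epsilon2.\tag{3}$$

By Definition 1, all consistent compositions give the same selection in rule 4.

The policy abandons these rules if no composition is consistent, if more than $K$ probes are requested, or if it has not stopped by time $\lceil\lambda h\max_{\mathbf l}T_{\mathbf l}\rceil$. It then runs a fallback test. This test takes $\lceil d^{-1}\log(2M/\epsilon)\rceil$ fresh observations from every cell and declares the $L$ cells with the largest fresh LLRs.

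## IV. Performance Analysis

We first bound the delay of the policy, and then prove a matching bound for arbitrary policies.

**Theorem 1.** *Assume (A1) and (R). The schedule-and-flag policy has $P_e\le\epsilon$ and, for every $\mathbf l$,*
$$\limsup_{M\to\infty}\frac{\mathbf E(\tau\mid\mathbf l)}{\log M}\le(1+\eta)T_{\mathbf l}.$$

*Proof:* W.h.p. all targets and only $o(M)$ empty cells are flagged. Condition (2) at $u$ controls the empty cells flagged with time $u$ left. See Appendix A. ∎

**Theorem 2.** *Assume (A1) and (R). For every sequence of policies with $P_e\le\epsilon$ and all weights $w_{\mathbf l}\ge0$,*
$$\liminf_{M\to\infty}\sum_{\mathbf l}w_{\mathbf l}\frac{\mathbf E(\tau\mid\mathbf l)}{\log M}\ \ge\ \min_{T\in\mathcal T}\sum_{\mathbf l}w_{\mathbf l}T_{\mathbf l}.$$

*Proof:* We couple the runs under all compositions so that they agree until the times $s(\mathbf l,\mathbf l')$. We then obtain (2) by lifting the probing constraint during the last $uh$ steps. See Appendix B. ∎

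Call a vector $T$ *achievable* if some sequence of policies with $P_e\le\epsilon$ satisfies $\limsup\mathbf E(\tau\mid\mathbf l)/\log M\le T_{\mathbf l}$ for all $\mathbf l$.

**Corollary 1.** *Under (A1) and (R), the set of achievable vectors is the convex hull of $\mathcal T$. Moreover,*
$$\frac{J^*}{\log M}\to\min_{T\in\mathcal T}\sum_{\mathbf l}\pi_{\mathbf l}T_{\mathbf l},\qquad \pi_{\mathbf l}=L!\prod_a\frac{p_a^{l_a}}{l_a!},$$
*and deterministic policies attain this limit.*

*Proof:* Let $\eta\to0$ slowly in Theorem 1. An initial randomization achieves convex combinations. The convex hull is closed and upward closed, so any point outside it is separated from it by nonnegative weights, and Theorem 2 applies. Finally, the probability of composition $\mathbf l$ tends to $\pi_{\mathbf l}$. ∎

The formula also holds for a prior that gives the compositions any fixed positive probabilities $\pi_{\mathbf l}$ and is uniform within each. Such a prior changes $P_e$ by a bounded factor and leaves $\beta$ unchanged.

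Let $T^{\min}_{\mathbf l}=\min_{T\in\mathcal T}T_{\mathbf l}$ be the best delay under composition $\mathbf l$ alone. A policy that is asymptotically optimal under every hypothesis would achieve the vector $(T_{\mathbf l}^{\min})$. For $L=1$, we label a composition by the type of the target.

**Theorem 3.** *In regime (R), let $L=1$, $\beta=1$, $\kappa=1/20$, and $p_1=p_2=1/2$. Let $f_a=\mathcal N(0,1)$ and $g_a=\mathcal N(\sqrt{2D_a},1)$, with $D_1=9/5$ and $D_2=1$. Then $(T_1^{\min},T_2^{\min})$ is not achievable.*

*Proof:* Here $F_a=G_a=D_a$ and $H_a(u)=\phi(uD_a)$, where $\phi(w)=((\sqrt w-1)^+)^2$. Completing the square gives
$$\phi(w)\ge\frac w{10}-\frac19,\qquad\text{with equality at }w=\frac{100}{81}.\tag{4}$$
Every schedule satisfies $\nu_1(s)+\nu_2(s)\le s/10$.

Consider a type-2 target and $T=190/99$. Condition (2) reads
$$D_a\nu_a(T-u)+H_a(u)\ge8/99.$$
Take $\nu_2(s)=\min\{s/10,\,8/99\}$ and $\nu_1(s)=(s-80/99)^+/10$. By (4), the left side is at least $8/99$ for $a=2$ and at least $4/45>8/99$ for $a=1$. So this $T$ is feasible.

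Conversely, take $a=2$ and $u=100/81$, and put $s^*=T-u$. The condition becomes $\nu_2(s^*)\ge s^*/10$. This cannot hold strictly, so $T_2^{\min}=190/99$. Attaining this value forces $\nu_1(s^*)=0$. Since $s^*>s_1=5/9$, both schedules then have $\nu_1=0$ on $[0,s_1]$.

Now consider a type-1 target. If $\nu_1=0$ on $[0,s_1]$ and $T_1<10/9=2s_1$, then (2) fails at $a=1$ and $u=\min\{s_1,T_1\}$.

On the other hand, $T_1^{\min}<10/9$. To see this, take $\nu_1(s)=\nu_2(s)=s/20$ and $T_1=10/9$. Then $T_1G_1=2$ and $H_a(T_1)>0$ for both types, so (2) is strict on all of $[0,T_1]$. By continuity, a slightly smaller $T_1$ is feasible.

The vector of minima is therefore not in $\mathcal T$. A vector of coordinatewise minima that lies outside $\mathcal T$ also lies outside its convex hull. ∎

The numerical gap in this example is small, but it is of order $\log M$. In particular, the first-order optimal policy depends on the prior.

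## V. Extension to a Growing Number of Targets

When $L\to\infty$, targets occur w.h.p. in every substantial group of cells. The conflict of Theorem 3 then has no effect on $J^*$, and the answer is explicit. We replace the finite list of types by the following condition, which says that no slow cell is isolated.

**(A2)** For every $\eta>0$ there is $\delta_0>0$ such that, for all large $M$ and every $j$, at least $\delta_0M$ cells $i$ satisfy $\psi_i\le(1+\eta)\psi_j$ on $[0,1]$.

This holds for finitely many types of positive proportion. It also holds for Gaussian cells whose signal strengths follow a positive continuous function of $j/M$.

Put $m_0=M-L$, $m_1=L$, $h_\omega=\log m_\omega$ for $\omega=0,1$, $b=\log(1/\epsilon)$, and $\Lambda=h_0+h_1+b$. For a pair $r=(r_0,r_1)$ of positive numbers, define
$$\Psi_j^r(u,\theta)=\big[(1-\theta)r_0+\theta r_1-u\psi_j(\theta)\big]^+,$$
$$\alpha_j^r(u)=\min_{0<\theta\le1}\frac{\Psi_j^r(u,\theta)}\theta,\qquad\gamma_j^r(u)=\min_{0\le\theta<1}\frac{\Psi_j^r(u,\theta)}{1-\theta}.\tag{5}$$
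Both are nonincreasing in $u$, and they vanish together. Informally, while the LLR lies in $(-\alpha_j^r(u),\gamma_j^r(u))$, a further $u$ observations do not suffice for false-alarm exponent $r_0$ and miss exponent $r_1$.

Since $L$ is known, an error requires both a miss and a false alarm. We can therefore divide $b$ between the two. For a *split* $x\in[0,b]$, let
$$r'=(h_0,\ h_1+x),\qquad r''=(h_0+b-x,\ h_1).$$
Let $\alpha_j$ and $\gamma_j$ be the maxima of the quantities in (5) over these two pairs. Define
$$W(u)=\frac1M\sum_{j=1}^M\Big(\frac{m_0\alpha_j(u)}{F_j}+\frac{m_1\gamma_j(u)}{G_j}\Big),$$
$$T(x)=\sup_{u\ge0:\ W(u)>0}\Big\{u+\frac{W(u)}K\Big\},\qquad T^*=\inf_{0\le x\le b}T(x).\tag{6}$$
Thus $W(u)$ is the number of probes that must be completed $u$ steps before the end. The two ends of the range of $u$ correspond to the balanced and unbalanced cases of [1].

**The index policy.** Fix $\eta\in(0,1/10)$ and a split with $T(x)\le(1+\eta)T^*$. Multiply $r'$ and $r''$ by $1+\eta$, and compute $\alpha_j$, $\gamma_j$, and $W$ from the scaled pairs. Let $u_k=k\lceil\eta\Lambda\rceil$, and let $R$ be the first $k$ with $W(u_k)=0$.

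The policy works in rounds. In a round, each cell runs $R+1$ nested sequential probability ratio tests. Test $k$ ends after
$$\sigma_j(k)=\min\{n\ge0:X_j(n)\notin(-\alpha_j(u_k),\gamma_j(u_k))\}$$
observations. The *index* of a cell is the number of its tests that are still running. At each step, probe the $K$ cells with the largest indices, breaking ties by label.

Let $t_k$ be the first time at which test $k$ is running in at most $K$ cells. The round ends at time
$$\tau^\circ=\max_{0\le k<R}(t_k+u_{k+1}).$$
If $L$ cells then have LLR above $z''=r''_0-r''_1$ and all others have LLR below $z'=r'_0-r'_1$, declare those $L$ cells. Otherwise discard the data and start another round.

**Theorem 4.** *Assume (A1) and (A2). Let $L\to\infty$ with $L\le M/2$, let $\epsilon\to0$, and let $1\le K\le M$ vary arbitrarily. Then*
$$J^*\sim T^*.$$
*For fixed $\eta$ and large $L$, the index policy has error probability at most $\epsilon$ under every $\mathcal D$. It satisfies $\mathbf E\tau\le(1+C\eta+o(1))T^*$, where $C$ depends only on $d$ and $v$.*

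*Proof:* See Appendix C. ∎

## VI. Comparison with the DGFi Policy

Let $L=1$ in regime (R). The DGFi policy [1, Eq. (14)] omits the leading cell only if one more probe of the other cells adds more to the rate than probing the leader does. That addition is at most $\sqrt v/(M-1)$, while the leader contributes at least $2d$. For large $M$, DGFi therefore probes the $K$ cells with the largest LLRs at every step.

**Theorem 5.** *Assume (A1) and (R) with $L=1$, and let $\delta>0$.*

*(a) With stopping rule (3), the DGFi selection rule stops w.h.p. within $(2T_a^{\min}+\delta)\log M$ steps when the target has type $a$.*

*(b) There is an instance with two types of exponentially distributed observations in which the DGFi selection rule, with any stopping and decision rules that give $P_e\le\epsilon$, satisfies $\liminf\mathbf E\tau/J^*\ge2-\delta$.*

*Proof:* Ranking by LLR moves both types of empty cells down together. A type that needs a long final period is then completed too late, so two delays that could overlap are incurred in succession. Neither delay exceeds the optimum. See Appendix D. ∎

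## VII. Conclusion

We determined the first-order delay region for a fixed number of targets among finitely many cell types under proportional probing. In this regime, ranking by likelihood can be suboptimal, and a policy that is optimal under every hypothesis need not exist. For a growing number of targets, under (A1) and (A2), an index policy is first-order optimal for every probing budget. The results do not cover a fixed number of targets with $K=o(M)$, or isolated slow cells.

## Appendix A: Proof of Theorem 1

Let $\mu_j=G_j$ for a target and $\mu_j=-F_j$ for an empty cell. Under (R), each argument below concerns at most a fixed multiple of $h$ observations per cell. Call a cell *regular* if $|X_j(n)-n\mu_j|\le h^{2/3}$ throughout this range. By Kolmogorov's inequality, a cell is irregular with probability $O(h^{-1/3})$. Hence w.h.p. all targets and all but $o(M)$ empty cells are regular.

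**Lemma 1.** *The policy has $P_e\le\epsilon$.*

*Proof:* Let $Z$ be the left side of (3). The sets that differ from $\hat{\mathcal D}$ by $k$ exchanges have total posterior weight at most $Z^k/k!$ relative to $\hat{\mathcal D}$. So $\hat{\mathcal D}$ has posterior probability at least $e^{-Z}\ge1-\epsilon/2$ when (3) holds.

In the fallback test, a sum of $n$ fresh LLRs has the wrong sign or is zero with probability at most $e^{-nd}$. A union bound gives error probability at most $\epsilon/2$. ∎

**Lemma 2.** *Given composition $\mathbf l$, w.h.p. rule (3) stops the policy by time $t^*=\lceil\lambda T_{\mathbf l}h\rceil$.*

*Proof:* Write $T$, $G$, and $\nu$ for $T_{\mathbf l}$, $G(\mathbf l)$, and $\nu^{\mathbf l}$. Run the selection rule until $t^*$, disregarding (3).

For an empty cell, $e^{X_j(n)}$ is a martingale with mean one. By the maximal inequality, w.h.p. no empty cell ever exceeds $(1+\eta/2)h$. Regular empty cells are never flagged, and regular targets are flagged during the warm-up.

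Induction on time now shows two things w.h.p. Each count is correct, because a type-$a$ target has LLR $\lambda h+o(h)$ when its type is counted. Also, each step requests at most $(\kappa/\lambda+o(1))M\le K$ probes. A scan visits a cell at most once per step, so every type-$a$ cell satisfies
$$N_j(t)\ge h\nu_a(t/(\lambda h))-3.\tag{7}$$
The targets satisfy $\sum_{i\in\mathcal D}e^{-S_i(t^*)}\le e^{-(\lambda TG-o(1))h}$.

Consider an empty cell of type $a$. Write $N_j(t^*)=n+k$, where $k$ counts the observation that flagged it and all later ones. Set $k=0$ if it is unflagged. Put $u=\min\{k/(\lambda h),T\}$. By the flag rule and (7),
$$X_j(n)\le-nF_a+h^{2/3},\qquad n\ge h\nu_a(T-u)-3.\tag{8}$$

Put $y=(\lambda TG-\beta-\eta/2)h$. Fix a deterministic pair $(n,k)$ satisfying the second inequality in (8), and let $\theta$ attain $H_a(u)$. Since $\min\{1,e^z\}\le e^{\theta z}$,
$$\begin{aligned}
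&\mathbf E\big[\min\{1,e^{X_j(n+k)-y}\};\ X_j(n)\le-nF_a+h^{2/3}\big]\\
&\qquad\le\exp\{\theta(-nF_a+h^{2/3}-y)-k\psi_a(\theta)\}\\
&\qquad\le\exp\{-h(1+\theta\eta/2)+o(h)\}.
\end{aligned}$$
The last step uses $u\psi_a(\theta)=\theta H_a(u)+1-\theta$, condition (2), and $TG\ge1$.

Here $\theta\ge1/(1+TF_a)$. Summing over the cells and the $O(h^2)$ pairs $(n,k)$ therefore gives $o(1)$. By Markov's inequality, w.h.p. $\sum_{j\notin\mathcal D}e^{S_j(t^*)}\le e^y$.

The product in (3), evaluated at $\mathcal D$, is then at most $e^{-(\beta+\eta/2-o(1))h}\le\epsilon/2$. The set $\hat{\mathcal D}$ minimizes this product, so (3) holds. ∎

The warm-up takes $o(h)$ steps, and the whole policy always takes $O(h)$ steps. Lemmas 1 and 2 therefore prove Theorem 1.

## Appendix B: Proof of Theorem 2

We adopt the convention that a policy makes no probes after stopping. For a sum $Y$ of independent $[0,1]$-valued variables, we use the Chernoff bounds
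$$\mathbf P(Y\le\mathbf EY/2)\le e^{-\mathbf EY/8},\qquad \mathbf P(Y\ge2m)\le e^{-m/3}\quad(m\ge\mathbf EY).\tag{9}$$
Lemmas 3 and 4 require only (A1).

**Lemma 3.** *There is $c_0=c_0(v)$ such that, for an empty cell $j$, an integer $u\ge0$, a real $x$, and $\Delta\ge c_0\sqrt u$,*
$$\mathbf E\min\{1,e^{X_j(u)+x+\Delta}\}\ge\tfrac12\exp\Big(\min_{0\le\theta\le1}\{\theta x-u\psi_j(\theta)\}\Big).$$

*Proof:* The case $u=0$ is immediate. Otherwise, let $\mathbf P_\theta$ draw observations from $e^{\psi_j(\theta)}f_j^{1-\theta}g_j^\theta$. Under this law, $Z=X_j(u)+x$ has variance at most $uve^{\sqrt v}$. Its mean $m(\theta)$ is continuous and nondecreasing in $\theta$. With $c_0^2=8ve^{\sqrt v}$, the event $E=\{|Z-m(\theta)|\le\Delta/2\}$ has $\mathbf P_\theta(E)\ge1/2$.

Choose $\theta$ with $m(\theta)=-\Delta/2$ if possible. Otherwise take $\theta=0$ if $m(0)>-\Delta/2$, and $\theta=1$ if $m(1)<-\Delta/2$. In each case $\min\{1,e^{Z+\Delta}\}\ge e^{\theta Z}$ on $E$. Finally,
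$$\mathbf E[e^{\theta Z};E]=e^{\theta x-u\psi_j(\theta)}\mathbf P_\theta(E).\qquad∎$$

For integers $0\le u\le\hat T$, define
$$A_u=\sum_{j\notin\mathcal D}e^{X_j(N_j(\hat T-u)+u)},\qquad B_u=\sum_{i\in\mathcal D}e^{-X_i(N_i(\hat T-u)+u)}.$$
These are the sums that would result from probing every cell during the last $u$ steps before $\hat T$.

**Lemma 4.** *For every policy and all integers $u,u'\in[0,\hat T]$,*
$$\mathbf E[A_uB_{u'};\ \tau\le\hat T,\ \hat{\mathcal D}=\mathcal D]\le P_e.$$

*Proof:* Condition on $\mathcal D$ and the history up to $\hat T$. The sample counts in $A_u$ and $B_{u'}$ are then known and are at least the actual counts. Unread observations retain their independent laws. The term for the pair $(i,j)$ thus has conditional mean $e^{S_j(\hat T)-S_i(\hat T)}$.

This is the likelihood ratio of $\mathcal D'=(\mathcal D\setminus\{i\})\cup\{j\}$ to $\mathcal D$. Hence the expectation is at most
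$$\binom ML^{-1}\sum_{\mathcal D}\sum_{\mathcal D'\ne\mathcal D}\mathbf P_{\mathcal D'}(\hat{\mathcal D}=\mathcal D)\le P_e.\qquad∎$$

**Lemma 5.** *Under (R), the runs of a policy under all compositions can be coupled so that w.h.p. the runs for $\mathbf l$ and $\mathbf l'$ agree for the first $(1-o(1))s(\mathbf l,\mathbf l')h$ steps.*

*Proof:* Fix $\zeta\in(0,1)$. Consider the first $k=\lfloor(1-\zeta)s_ah\rfloor$ observations of $m\ge M_a-L$ empty cells of type $a$. Planting one target at a uniform position has likelihood ratio $Z=m^{-1}\sum_je^{X_j(k)}$.

Delete the terms with $X_j(k)>(1-\zeta/2)h$ to obtain $Z'\le Z$. The law of large numbers under $g_a$ gives $\mathbf EZ'\to1$. Also $\operatorname{Var}Z'\le M^{1-\zeta/2}/m\to0$. Since $\mathbf EZ=1$, we obtain $\mathbf E|Z-1|\to0$.

Plant targets one at a time. For each $l\le L$, the type-$a$ observations with $l$ targets can then be coupled to one common target-free array so that w.h.p. the first $k$ observations of every cell agree. Do this independently for each type, and let $\zeta\to0$ slowly.

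For composition $\mathbf l$, use the array with $l_a$ targets in each type $a$. Use the same internal randomization in all runs. The claim follows because $t$ steps read at most $t$ observations from any cell. ∎

In the run for $\mathbf l$, let $T^M_{\mathbf l}=\min\{\tau/h,\bar T\}$. Let $\nu_a^{M,\mathbf l}(s)$ be the number of probes of type $a$ by step $sh$, divided by $M_ah$ and interpolated linearly. With the topology of locally uniform convergence, these objects lie in a compact space.

**Lemma 6.** *If $P_e\le\epsilon$, every subsequential limit in law of $(T^M_{\mathbf l},\nu^{M,\mathbf l})_{\mathbf l}$ satisfies Definition 1 almost surely.*

*Proof:* The limits are schedules, and they agree as required by Lemma 5. It remains to prove (2).

Condition on $\mathbf l$ and write $G=G(\mathbf l)$. Fix $a$, $x\ge0$, and $0\le u\le T<\bar T$ with $F_ax+H_a(u)+TG<1+\beta$. We claim that
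$$\mathbf P\big(\tau\le Th,\ \nu_a^{M,\mathbf l}(T-u)\le x\ \big|\ \mathbf l\big)\to0.\tag{10}$$
By (1) and compactness, there is $\zeta>0$ such that
$$\theta(F_ax+TG-\beta+5\zeta)+u\psi_a(\theta)\le1-\zeta\qquad(0\le\theta\le1).\tag{11}$$
Put $\hat T=\lfloor Th\rfloor$, $\hat u=\lfloor uh\rfloor$, $t=\hat T-\hat u$, and $y=(TG-\beta+2\zeta)h$.

Regularity of the slowest target gives $B_0\ge e^{-(TG+\zeta)h}$ w.h.p. The probability of composition $\mathbf l$ is bounded below, and $P_e\to0$. Lemma 4 and Markov's inequality therefore show that, outside an event of vanishing probability, $\tau\le\hat T$ implies $A_{\hat u}B_0\le e^{(\zeta-\beta)h}$. It then implies $A_{\hat u}\le e^y$.

Suppose next that $\nu_a^{M,\mathbf l}(T-u)\le x$. Then a fixed positive fraction of the type-$a$ cells have $N_j(t)\le(x+\zeta/F_a)h$. By regularity, w.h.p. a fixed positive fraction are empty and satisfy $S_j(t)\ge-(F_ax+2\zeta)h$.

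Condition on $\mathcal D$ and the history up to $t$. For these cells, the variables $\min\{1,e^{X_j(N_j(t)+\hat u)-y}\}$ are independent. By Lemma 3 with $\Delta=\zeta h$ and by (11), each has mean at least $M^{\zeta-1}/2$. By (9), their sum exceeds one w.h.p., so $A_{\hat u}>e^y$. This proves (10).

By the portmanteau theorem, the open event $\{T_{\mathbf l}<T,\ \nu_a^{\mathbf l}(T-u)<x\}$ has probability zero in the limit. A violation of (2) requires $T_{\mathbf l}<\bar T$. By continuity, it implies one of these events with $T$, $u$, and $x$ rational. ∎

To prove Theorem 2, take a subsequence attaining the limit inferior and a further subsequence that converges in law. Then use $\tau/h\ge T^M_{\mathbf l}$, bounded convergence, and Lemma 6.

## Appendix C: Proof of Theorem 4

### A. Preliminaries

Kingman's inequality [17] states that a random walk started at zero, whose increments have mean $-\mu<0$ and variance at most $v$, has expected supremum at most $v/(2\mu)$. Applying it twice gives, conditionally on $\mathcal D$,
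$$\xi_j:=\sup_{n\ge0}\{|X_j(n)-n\mu_j|-\eta n|\mu_j|\},\qquad\mathbf E\xi_j\le\frac v{2d\eta}.\tag{12}$$

For the unscaled pairs, $\alpha_j(0)=h_1+x$ and $\gamma_j(0)=h_0+b-x$. Thus
$$\sqrt v\,W(0)\ge m_0\alpha_j(0)+m_1\gamma_j(0)\ge\max\{L\Lambda,\ \tfrac M2\log L\}.\tag{13}$$
Taking $\theta=1/2$ shows that $W(u)=0$ for $u\ge\Lambda/d$. Also $\alpha_j(u)+\gamma_j(u)\ge\Lambda-2u\sqrt v$. Hence
$$T(x)\ge\max\{\Lambda/(2\sqrt v),\ W(0)/K\}.\tag{14}$$
Multiplying both pairs by $\lambda$ replaces $W(u)$ by $\lambda W(u/\lambda)$, and so multiplies the supremum in (6) by $\lambda$. The symbol $T(x)$ always denotes the unscaled value.

Finally, let
$$W_{\mathcal D}(u)=\sum_{j\notin\mathcal D}\frac{\alpha_j(u)}{F_j}+\sum_{j\in\mathcal D}\frac{\gamma_j(u)}{G_j}.$$
This has mean $W(u)$. Since $\mathcal D$ is a sample of size $L$ without replacement, its variance is $O(L\Lambda^2)$. By (13), uniformly in $u$,
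$$\mathbf E|W_{\mathcal D}(u)-W(u)|=o(W(0)),\qquad M=o(W(0)).\tag{15}$$

### B. Upper Bound

Here the pairs are scaled by $1+\eta$, and $R=O(1/\eta)$.

**Lemma 7.** *In each round, $Kt_k\le\sum_j\sigma_j(k)$. Moreover, every cell satisfies*
$$N_j(\tau^\circ)\ge n_j^\circ:=\min_{0\le k\le R}\{\sigma_j(k)+u_k\}.$$

*Proof:* In each of the first $t_k$ steps, all $K$ probes go to cells whose test $k$ is running. This gives the first claim.

A cell probed at every step has $N_j(\tau^\circ)\ge u_R$, and $\sigma_j(R)=0$. For any other cell, let $t+1$ be the last step at which it is not probed, and let $k$ be its index at time $t$. Then $N_j(t)\ge\sigma_j(k)$, which suffices if $k=0$.

If $k\ge1$, test $k-1$ is running in more than $K$ cells at time $t$. Thus $t<t_{k-1}$, and the cell receives $\tau^\circ-t-1\ge u_k$ further probes. ∎

**Lemma 8.** *Let $r\in\{r',r''\}$. For an empty cell $j$ and a target $i$,*
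$$\mathbf P(\exists n\ge n_j^\circ:X_j(n)\ge r_0-r_1)\le2(R+1)e^{-r_0},$$
$$\mathbf P(\exists n\ge n_i^\circ:X_i(n)\le r_0-r_1)\le2(R+1)e^{-r_1}.$$

*Proof:* Fix $k$, and write $\sigma=\sigma_j(k)$. Apply the maximal inequality to the martingale $e^{\theta X_j(n)+n\psi_j(\theta)}$ after time $\sigma$. Given the observations up to $\sigma$, the probability of reaching $r_0-r_1$ at some $n\ge\sigma+u_k$ is at most
$$\exp\{\theta X_j(\sigma)+\Psi_j^r(u_k,\theta)-r_0\}.$$

After a lower exit, choose $\theta$ attaining $\alpha_j^r(u_k)$. The bound is then at most $e^{-r_0}$. After an upper exit, choose $\theta$ attaining $\gamma_j^r(u_k)$. The bound is then at most $e^{X_j(\sigma)-r_0}$, and $\mathbf Ee^{X_j(\sigma)}\le1$.

Summing over $k$ proves the first inequality. Exchanging $f$ and $g$ proves the second. ∎

Fix $\mathcal D$. By Lemmas 7 and 8, a round ends with the correct declaration with probability at least $1-4(R+1)L^{-\eta}$.

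A wrong declaration requires an empty cell above $z''$ and a target below $z'$. The corresponding events in Lemma 8 depend on different cells and are independent. A round therefore errs with probability at most
$$4(R+1)^2m_0m_1e^{-r''_0-r'_1}=4(R+1)^2e^{-\eta\Lambda}\epsilon.$$

Given $\mathcal D$, the rounds are i.i.d. So the total error probability is at most $\epsilon$ for large $L$, and Wald's identity gives $\mathbf E\tau\le(1+o(1))\mathbf E\tau^\circ$.

For an empty cell, (12) gives
$$\sigma_j(k)\le1+\frac{\alpha_j(u_k)+\xi_j}{(1-\eta)F_j},$$
and the analogous bound holds for a target. Lemma 7 and (15) now yield
$$\mathbf E\tau^\circ\le\lceil\eta\Lambda\rceil+\frac1{1-\eta}\max_{k<R}\Big\{u_k+\frac{W(u_k)}K\Big\}+o\Big(\frac{W(0)}K\Big).$$
The maximum is at most $(1+\eta)T(x)$. By (14), the right side is at most $(1+C\eta+o(1))T^*$.

### C. Lower Bound

Fix $\eta\in(0,1/10)$. Now scale the pairs by $\lambda=1-\eta$. Put $\Delta=\eta\Lambda/4$ and $\hat T=\lfloor(1-5\eta)T^*\rfloor$. Since $\epsilon\to0$ and $\eta$ is arbitrary, it suffices to show that every policy with $P_e\le\epsilon$ satisfies
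$$\mathbf P(\tau\le\hat T,\ \hat{\mathcal D}=\mathcal D)\to0.\tag{16}$$

Choose a grid of $O(1/\eta)$ splits that contains $0$ and $b$ and has spacing at most $\Delta$. For each split $x$ in the grid, choose $u_x^\circ$ with
$$W(u_x^\circ)>0,\qquad u_x^\circ+W(u_x^\circ)/K\ge\lambda^2T(x).$$
Set $u_x=\min\{\hat T,\lfloor u_x^\circ/(1+\eta)\rfloor\}$. By (A2), at least $\delta_0M$ cells have $\alpha_j(u_x)>0$.

Fix $x$, and write $u=u_x$ and $t=\hat T-u$. For $r\in\{r',r''\}$, define
$$\mathcal J_0=\{j:\alpha_j^r(u)>0,\ S_j(t)>-\alpha_j^r(u)\},$$
$$\mathcal J_1=\{j:\gamma_j^r(u)>0,\ S_j(t)<\gamma_j^r(u)\}.$$
Call the empty cells in $\mathcal J_0$ and the targets in $\mathcal J_1$ *late for $r$*. Define the events
$$\mathcal E(r')=\{A_u\le e^{h_0-r'_1-\Delta}\},\qquad\mathcal E(r'')=\{B_u\le e^{h_1-r''_0-\Delta}\}.$$

**Lemma 9.** *Fix $\delta>0$. Outside an event of vanishing probability, $\mathcal E(r)$ implies that at most $\delta m_0$ empty cells and at most $\delta m_1$ targets are late for $r$.*

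*Proof:* We treat $r=r'$. The other case follows by exchanging empty cells and targets, since the argument uses only $m_0,m_1\ge L$.

First run the policy under the prior in which each cell is a target independently with probability $L/M$. Given the history up to $t$, the cells remain independent. Cell $j$ is empty with probability $m_0w_j$ and is a target with probability $m_1w_je^{S_j(t)}$, where $w_j=1/(m_0+m_1e^{S_j(t)})$. Put
$$\rho_0=\sum_{j\in\mathcal J_0}w_j,\qquad\rho_1=\sum_{j\in\mathcal J_1}w_je^{S_j(t)}.$$

The two counts of late cells have conditional means $m_0\rho_0$ and $m_1\rho_1$. If $\rho_0,\rho_1\le\delta/2$, then (9) bounds the probability of an excessive count by $2e^{-\delta L/6}$.

Otherwise, consider
$$Y=\sum_{j\notin\mathcal D}\min\{1,e^{X_j(N_j(t)+u)+r_1-r_0+\Delta/2}\}.$$
Lemma 3 applies with $\Delta/2$ for large $L$, because $u\le\Lambda/d$. For $j\in\mathcal J_0\cup\mathcal J_1$, we have $\Psi_j^r(u,\cdot)>0$ on $[0,1]$. The contribution of cell $j$ therefore has conditional mean at least
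$$\tfrac12m_0w_je^{-r_0}\exp\Big(\min_\theta\{\theta S_j(t)+\Psi_j^r(u,\theta)\}\Big).$$
By (5), the minimum is at least $0$ on $\mathcal J_0$ and at least $S_j(t)$ on $\mathcal J_1$. Since $m_0e^{-r_0}=m_0^\eta$, the conditional mean of $Y$ is at least $\delta m_0^\eta/4$.

On $\mathcal E(r')$, however, $Y\le m_0^\eta e^{-\Delta/2}$. By (9), this has conditional probability at most $e^{-\delta L^\eta/32}$ for large $L$.

To return to the original prior, condition on $|\mathcal D|=L$. The binomial variable $|\mathcal D|$ has mode $L$ and variance at most $L$. Chebyshev's inequality gives $\mathbf P(|\mathcal D|=L)\ge1/(7\sqrt L)$. Both bounds above still vanish after multiplication by $7\sqrt L$. ∎

We now select a split. Let
$$y'=h_0-\log\max_xA_{u_x},\qquad y''=h_1-\log\max_xB_{u_x}.$$
By Lemma 4, Markov's inequality, and a union bound, the event in (16) implies
$$y'+y''\ge\Lambda-\Delta=\lambda\Lambda+3\Delta,$$
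except with probability $O(\eta^{-2}e^{-\Delta})$.

Let $x$ be the largest grid point with $y'\ge\lambda(h_1+x)+\Delta$, or $x=0$ if there is none. Then $\mathcal E(r')$ holds if $x>0$. If $x<b$, then $y'<\lambda(h_1+x)+2\Delta$. In that case $y''>\lambda(h_0+b-x)+\Delta$, so $\mathcal E(r'')$ holds.

At $x=0$, the pair $r''$ dominates $r'$ and alone determines $\alpha_j$ and $\gamma_j$. At $x=b$, the same is true of $r'$. Apply Lemma 9 to every grid point. Outside an event of vanishing probability, the event in (16) then implies the following for the selected split:

- All but $2\delta m_0$ empty cells have $\alpha_j(u_x)=0$ or $S_j(t)\le-\alpha_j(u_x)$.
- All but $2\delta m_1$ targets have $\gamma_j(u_x)=0$ or $S_j(t)\ge\gamma_j(u_x)$.

Suppose that $t=0$. Then every LLR is zero, while w.h.p. at least $\delta_0m_0/2$ empty cells have $\alpha_j(u_x)>0$. This is a contradiction when $\delta<\delta_0/4$.

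Suppose that $t>0$. By (12), an empty cell with $S_j(t)\le-\alpha_j(u_x)$ satisfies $(1+\eta)F_jN_j(t)\ge\alpha_j(u_x)-\xi_j$. The analogous bound holds for targets. Summing and using (13) gives
$$(1+\eta)Kt\ge W_{\mathcal D}(u_x)-\frac1{2d}\sum_j\xi_j-\frac{\delta\sqrt v}{d}W(0).$$
For small fixed $\delta$, (12) and (15) show that the right side is w.h.p. at least $W(u_x^\circ)-\eta W(0)$. Consequently,
$$\hat T=u_x+t\ge\frac{\lambda^2T(x)}{1+\eta}-\eta T(x)-1\ge(1-4\eta)T^*-1.$$
This contradicts the choice of $\hat T$, since $T^*\to\infty$ by (14). Thus (16) holds, and Theorem 4 follows.

## Appendix D: Proof of Theorem 5

### A. Proof of Part (a)

Let $T=T_a^{\min}$, $G=G_a$, and $z=(1+\beta-TG)^+$. Condition (2) at $u=0$ gives $z\sum_{a'}p_{a'}/F_{a'}\le\kappa T$. At $u=T$, it gives for each type $a'$ a value $\theta\in(0,1]$ with
$$\theta(TG-\beta)+T\psi_{a'}(\theta)\ge1.\tag{17}$$

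Fix a small $\eta>0$, and call a cell *high* when its LLR exceeds $-(z+\eta)h$. By (12), an empty cell is probed while high at most $1+((z+\eta)h+\xi_j)/((1-\eta)F_j)$ times. Hence w.h.p. there are at most $(T+C\eta)h$ steps in which all probed cells are high, where $C$ depends only on the instance. In every other step, all high cells are probed.

By time $t^*=\lceil(2T+(C+1)\eta)h\rceil$, each cell has therefore either ceased to be high at some time or received at least $(T+\eta)h$ probes. W.h.p. the target is always high, so its LLR at $t^*$ is at least $((T+\eta)G-o(1))h$.

Put $y=(TG-\beta+\eta G/2)h$, and consider $\min\{1,e^{X_j(n)-y}\}$ for an empty cell and a fixed $n\le t^*$.

- On the event that the cell has ceased to be high by observation $n$, its expectation is at most $e^{-(z+\eta)h-y}\le M^{-1-\eta}$, by optional stopping.
- If $n\ge Th$, its expectation is at most $e^{-\theta y-n\psi_j(\theta)}\le M^{-1-\theta\eta G/2}$, by (17).

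Summing over $j$ and $n$ shows that w.h.p. $\sum_{j\notin\mathcal D}e^{S_j(t^*)}\le e^y$. Thus (3) holds at $t^*$. Taking $\eta$ small proves the claim.

### B. Proof of Part (b)

We first show that, with two types, every limiting schedule of DGFi in Lemma 6 satisfies
$$F_1\nu_1(s)\ge(1-\kappa/p_1)F_2\nu_2(s).\tag{18}$$
Suppose that the type-2 cells have received $xh$ probes on average by step $sh$, with $x>0$. W.h.p. some regular empty cell of type 2 has received at least $(x-o(1))h$ probes. Just before its last probe, its LLR was at most $-(F_2x-o(1))h$. Every cell not probed at that step had an LLR no larger. So at least $M_1-K-o(M)$ regular empty cells of type 1 had each received at least $(F_2x/F_1-o(1))h$ probes. This proves (18).

For the instance, let $q$ be a large constant. Let $f_1=f_2$ be exponential with rate $1$, and let $g_a$ be exponential with rate $\varrho_a$. Choose
$$\varrho_1=e^{q^2},\quad\varrho_2=e^q,\quad\beta=q^2,\quad\kappa=q^3/F_1,\quad p_2=\kappa/q,\quad p_1=1-p_2.$$
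Direct calculation gives
$$F_a=\varrho_a-1-\log\varrho_a,\qquad G_a\le\log\varrho_a,$$
$$\psi_a(\theta)=\log(1-\theta+\theta\varrho_a)-\theta\log\varrho_a.$$
In the rest of the proof, $o(1)$ refers to $q\to\infty$, after the limit in $M$ has been taken.

*The optimal delay.* Fix $\zeta>0$ and let $T=(1+2\zeta)/q$. Under both hypotheses, use the schedule
$$\nu_1(s)=(1-1/q)\kappa s,\qquad\nu_2(s)=s.$$
We check that $F_a\nu_a(T-u)+H_a(u)\ge1+q^2$ for large $q$. Note that $\psi_a(q^{-3})=(1-o(1))\log\varrho_a$.

- For type 1 and $u\le\zeta/q$, the first term is at least $(1-1/q)(1+\zeta)q^2$.
- For type 1 and $u>\zeta/q$, the choice $\theta=q^{-3}$ gives $H_1(u)\ge q^3$.
- For type 2 and $u\le(1+\zeta)/q$, the first term is at least $F_2\zeta/q$.
- For type 2 and $u>(1+\zeta)/q$, the same $\theta$ gives $H_2(u)\ge\zeta q^3/2$.

Thus (2) holds, and Theorem 1 gives $\limsup J^*/h\le(1+2\zeta)/q$.

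*The delay of DGFi.* Consider a limit in Lemma 6 with $T\le2/q$, under either hypothesis. The target contributes at most $2q$ in (2). Taking $a=2$ and $u=\min\{s_2,T\}$ shows that $T>s_2$ and
$$F_2\nu_2(T-s_2)\ge q^2-2q.$$
The capacity constraint gives $F_1\nu_1(s)\le q^3s/p_1$. Together with (18), this yields $T-s_2\ge(1-o(1))/q$. Since $s_2\ge1/q$, every limit satisfies $T\ge(2-o(1))/q$.

Hence $\liminf\mathbf E\tau/h\ge(2-o(1))/q$. Choosing $\zeta$ small and then $q$ large completes the proof.
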